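\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bSigma}{\mathbf{\Sigma}}\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bTheta}{\mathbf{\Theta}}\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\E}{\mathbb{E}}\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\QME}{Q^{\mathrm{ME}}}\newcommand{\Qkey}{Q^{\mathrm{key}}}
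\newcommand{\LME}{L_{\mathrm{ME}}}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{Maximum entropy group knockoffs from key variables,\\ without conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group knockoffs for genome-wide association studies can be computed cheaply by optimizing over a few key variables in each group and regenerating the other variables from the keys. Chu et al.\ showed that this construction is valid and that, in the second-order setting, it maximizes entropy. Both results assume that the keys account for all dependence between groups, which cannot be expected of real data.

We remove this assumption. For any distribution, any keys and any number of knockoff copies, we bound from both sides the Kullback--Leibler divergence between maximum entropy knockoffs and the key construction. The bounds are linear in the conditional mutual informations that the keys leave unexplained. Their coefficients are best possible and involve no group size, alphabet size or condition number. The optimal constant grows exponentially with the range of the unexplained dependence in general, and linearly for Gaussian features.

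We also give a closed-form correction that yields exact second-order group knockoffs for every positive definite covariance matrix. It still optimizes over the keys only, and its entropy loss is at most quadratic in the neglected partial correlations.
\end{abstract}

\section{Introduction}\label{sec:intro}

A genome-wide association study (GWAS) searches a very large set of genetic variants for those that are informative about a trait. Knockoffs \citep{BC15,CFJL18} allow this search to be carried out with control of the false discovery rate (FDR), by comparing each variable with a synthetic control. Nearby variants are often too strongly correlated to be told apart, so it is usual to test groups of them, with controls that are exchangeable only at the level of groups \citep{DB16,KS19}.

Many valid controls exist, and they differ in power. One successful principle is to make the features and their knockoffs as nearly independent as possible. The resulting maximum entropy (ME) knockoffs were suggested by \citet{CFJL18} and developed by \citet{GZ19} and \citet{SJ22}. With large groups, the optimization has a great many unknowns.

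Conditional independence often simplifies knockoff sampling \citep{SSC19,BCJW21}, and \citet{Chu24} found a way to use it here. They select a few \emph{key} variables in each group, build knockoffs for the keys, and draw the remaining knockoffs from the key knockoffs. Suppose that, given the keys of a group, its other variables are independent of all other groups. Their Theorem 1 shows that the construction is then valid, and their Theorem 2 shows that it minimizes the second-order ME loss. They point out that this hypothesis is unrealistic, and support the use of the construction on genetic data by simulation. It is also used in the summary statistics analysis of \citet{Chen24}.

Existing robustness theory does not fill this gap. \citet{BCS20}, \citet{FGL23} and \citet{FGLX25} study the FDR of knockoffs built from a misspecified distribution, but not their distance from optimal knockoffs. The stability of entropy minimizers has been studied in optimal transport, under regularity conditions on the cost or the marginals \citep{CL20,EN22,CCGT24}, but without the exchangeability constraints that define knockoffs. We know of no optimality guarantee for the key construction when its hypothesis fails.

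This paper gives such guarantees. Theorem \ref{thm:general} bounds the distance between the key construction and ME knockoffs for every distribution, with optimal coefficients. The optimality theorem of \citet{Chu24} is the Gaussian case in which the bound is zero. Theorem \ref{thm:gauss} gives the much smaller optimal constant for Gaussian features. Theorem \ref{thm:repair} shows that, for Gaussian features, validity needs no conditional independence once a closed-form correction is made. The main new tool is a weighted chain rule for the divergence between two ME knockoff distributions.

Section \ref{sec:problem} sets up the problem. Section \ref{sec:stability} analyzes the key construction, and section \ref{sec:repair} corrects it. Section \ref{sec:examples} gives examples and consequences for inference. The proofs of the theorems are in the supplement.

\section{Problem statement}\label{sec:problem}

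Let $X\in\mathbb{R}^p$ have a known distribution $P$, and let $X_1,\dots,X_g$ be its subvectors for a partition of the coordinates into groups. We generate $m\ge1$ knockoff copies and write $\vec X=(X^{(0)},\dots,X^{(m)})$, with $X^{(0)}=X$. No construction below looks at the response $Y$, so validity is a property of the law of $\vec X$. Following \citet{GZ19}, we call this law a \textbf{knockoff law} for $P$ if $X^{(0)}\sim P$ and the law is unchanged when the $m+1$ copies of any one group are permuted. The set of knockoff laws is $\mathcal K(P)$.

The \textbf{ME criterion} is
\begin{equation}\label{eq:J}
J(X)=\min_{Q\in\mathcal K(P)}\KL\big(Q\,\|\,P^{\otimes(m+1)}\big).
\end{equation}
For $m=1$, this is the least possible mutual information between $X$ and its knockoff. When $J(X)<\infty$ the minimizer is unique, and we denote it by $\QME$.

If $P=\mathcal N(0,\bSigma)$ with $\bSigma\succ0$, then \eqref{eq:J} is the usual second-order problem. Let $\bG_{\bS}$ be the matrix of $(m+1)\times(m+1)$ blocks with $\bSigma$ on the diagonal and $\bSigma-\bS$ elsewhere, and let $Q_{\bS}=\mathcal N(0,\bG_{\bS})$. Then $\QME=Q_{\bS}$ for the solution of
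\begin{equation}\label{eq:ME}\tag{ME}
\min_{\bS}\ \LME(\bS)=-\log\det\bG_{\bS},\qquad \bS=\diag(\bS_1,\dots,\bS_g),\quad 0\prec\bS\prec\tfrac{m+1}{m}\bSigma .
\end{equation}

Now split each group as $X_\gamma=(X_\gamma^\star,X_\gamma^\dagger)$ into keys and non-keys. Either part may be empty. Let $X^\star$ and $X^\dagger$ collect these parts, and let $F_\gamma$ be the conditional law of $X_\gamma^\dagger$ given $X_\gamma^\star$. Algorithm \ref{alg:key} is the construction of \citet{Chu24} with the ME criterion.\footnote{Their pseudocode conditions $F_\gamma$ on all keys, and their proof conditions it on the keys of group $\gamma$. The two versions agree under \eqref{eq:CI}. We use the second, but our upper bounds hold for both; see section \ref{supp:prelim}.} We write $\Qkey$ for the law of its output.

\begin{algorithm}
\caption{The key construction \citep{Chu24}}\label{alg:key}
\begin{algorithmic}[1]
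\STATE \textbf{Input:} an observation of $X$, its distribution, the groups and the keys.
\STATE From $X^\star$, draw ME group knockoffs $X^{\star(1)},\dots,X^{\star(m)}$.
\STATE Draw $X_\gamma^{\dagger(a)}\sim F_\gamma(\cdot\mid X_\gamma^{\star(a)})$, independently over $\gamma$ and $a=1,\dots,m$.
\STATE \textbf{Output:} $\vec X$.
\end{algorithmic}
\end{algorithm}

The guarantees of \citet{Chu24} assume \emph{group-key conditional independence},
\begin{equation}\label{eq:CI}
X_\gamma^\dagger\ind X_{-\gamma}\mid X_\gamma^\star\qquad\text{for every }\gamma .
\end{equation}
Their optimality proof concerns $\LME$. It is written for $m=1$ and uses covariance identities that follow from \eqref{eq:CI} when $X$ is Gaussian. We do not assume \eqref{eq:CI}.

\vspace*{.5cm}
\noindent{\huge\sc Methods}

\section{Key variables without conditional independence}\label{sec:stability}

We first measure the failure of \eqref{eq:CI}. It matters both how much dependence the keys miss and how many groups that dependence involves.

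\begin{definition}\label{def:leak}
Let $W^\gamma=(X^\star,X_1^\dagger,\dots,X_{\gamma-1}^\dagger)$, and let $W^\gamma_\eta$ be the part of $W^\gamma$ in group $\eta$. For each $\gamma$, list the other groups as $\nu(1),\dots,\nu(g-1)$, in any order, which may depend on $\gamma$. The \emph{residual information} of group $\gamma$ at range $r$ is
\[
I_{\gamma r}=I\big(X_\gamma^\dagger;\,W^\gamma_{\nu(r)}\ \big|\ X_\gamma^\star,W^\gamma_{\nu(1)},\dots,W^\gamma_{\nu(r-1)}\big),\qquad 1\le r\le g-1 .
\]
The total residual information is $\Delta=\sum_{\gamma,r}I_{\gamma r}$.
\end{definition}

In genetics it is natural to list the nearest groups first. By the chain rule,
\begin{equation}\label{eq:Delta}
\Delta=\sum_\gamma I(X_\gamma^\dagger;W^\gamma\mid X_\gamma^\star)=\KL\Big(P\,\Big\|\,P^\star\otimes\prod_\gamma F_\gamma\Big),
\end{equation}
where $P^\star$ is the law of $X^\star$. Thus $\Delta$ does not depend on the orderings, and it vanishes exactly when \eqref{eq:CI} holds.

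\begin{thm}\label{thm:general}
For every distribution $P$, every choice of groups and keys, and every $m\ge1$,
\begin{equation}\label{eq:mainJ}
J(X^\star)\ \le\ J(X)\ \le\ J(X^\star)+(m+1)\sum_{\gamma,r}\big\{(m+1)^r-1\big\}I_{\gamma r}.
\end{equation}
If $J(X)<\infty$, then
\begin{equation}\label{eq:mainKL}
m\sum_{\gamma,r}I_{\gamma r}\ \le\ \KL\big(\QME\,\|\,\Qkey\big)\ \le\ \sum_{\gamma,r}\big\{(m+1)^{r+1}-1\big\}I_{\gamma r}.
\end{equation}
For every $m$ and $r$, the coefficient of $I_{\gamma r}$ cannot be decreased in either upper bound. The factor $m$ in the lower bound of \eqref{eq:mainKL} cannot be increased.
\end{thm}

The inequalities are proved in supplemental section \ref{supp:general}, and their sharpness in section \ref{supp:sharp}. In particular, Algorithm \ref{alg:key} returns ME knockoffs if and only if \eqref{eq:CI} holds, whatever the distribution of $X$. If $I_{\gamma r}=0$ for $r>d$, its distance from ME knockoffs equals $\Delta$ up to a factor that depends only on $m$ and $d$. The dependence among the keys may be strong and of unlimited range, since it does not enter the coefficients.

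There is in general no formula for $\QME$, so we control it indirectly. The following inequality limits how far it can move when $P$ changes.

\begin{prop}[Weighted chain rule]\label{prop:chain}
Let $P_0,P_1$ be strictly positive laws on a product of $g$ finite sets, with ME knockoff laws $Q_0,Q_1$. Let $D_r=\KL(P_1^{\le r}\|P_0^{\le r})$ be the divergence between their marginals on the first $r$ groups, with $D_0=0$. Then
\[
\KL(Q_1\|Q_0)\le\sum_{r=1}^g(m+1)^r\,(D_r-D_{r-1}).
\]
\end{prop}

The left side does not depend on the order of the groups, so we may choose that order freely. We prove Theorem \ref{thm:general} by adding the non-keys one group at a time, with a new order at each step.

The exponential weights cannot be avoided in general, because of high-order interactions. For Gaussian features they can be greatly reduced.

\begin{thm}\label{thm:gauss}
Let $X\sim\mathcal N(0,\bSigma)$ with $\bSigma\succ0$, and let $0<w_1\le\dots\le w_{g-1}$ satisfy $\sum_r1/w_r\le1$. Then
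\begin{equation}\label{eq:gauss}
\KL\big(\QME\,\|\,\Qkey\big)-m\Delta\ =\ J(X)-J(X^\star)\ \le\ m(m+1)\sum_{\gamma,r}w_rI_{\gamma r}.
\end{equation}
In particular, if $I_{\gamma r}=0$ for all $\gamma$ and all $r>d$, then
\begin{equation}\label{eq:gaussd}
m\Delta\ \le\ \KL\big(\QME\,\|\,\Qkey\big)\ \le\ m\{1+(m+1)d\}\,\Delta .
\end{equation}
The constant on the right of \eqref{eq:gaussd} is best possible for all $m,d\ge1$.
\end{thm}

See sections \ref{supp:gauss} and \ref{supp:sharp} for the proof. One can always take $d=g-1$. The weights $w_r=r(r+1)$ give a bound with no explicit dependence on $g$ and no restriction on the range.

\section{Restoring exact validity}\label{sec:repair}

When $\Delta>0$, the output of Algorithm \ref{alg:key} is not a knockoff law, because each knockoff copy has law $P^\star\otimes\prod_\gamma F_\gamma\ne P$. In the second-order setting, this defect can be removed without enlarging the optimization.

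We reverse the two stages. The non-keys are treated first, by an explicit formula, and the keys are then optimized under a covariance that accounts for this choice. The idea of letting later knockoffs adjust to earlier ones comes from the sequential construction of \citet{CFJL18}. What is needed here is a first stage that is always feasible and leaves almost all of the attainable entropy to the second.

Let $\bOmega=\bSigma^{-1}$, and list the keys first within each group. The subscripts $\star$ and $\dagger$ select all keys and all non-keys, and $\gamma\dagger$ selects the non-keys of group $\gamma$.

\begin{algorithm}
\caption{Exact second-order group knockoffs from one optimization over the keys}\label{alg:repair}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bSigma\succ0$, the groups, the keys and $m$.
\STATE Let $\bL=\diag(\bL_\gamma)$, with $\bL_\gamma$ the lower Cholesky factor of $(\bOmega_{\gamma\gamma})^{-1}$. Set
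\[\bTheta=\bL^t\bOmega\bL,\qquad \bC=\bTheta_{\dagger\dagger}-\bI,\qquad \bH=\bTheta_{\dagger\star}.\]
\STATE With $c_{\gamma\eta}=\|\bC_{\gamma\eta}\|_F$ and $a_\eta=\sum_\gamma c_{\gamma\eta}$, set
\[
\bGamma_\gamma=\sum_{\eta:\,c_{\gamma\eta}>0}\frac{a_\eta}{c_{\gamma\eta}}\bC_{\gamma\eta}\bC_{\gamma\eta}^t,\qquad
\bU=\bI+\frac{m^2}{2(m+1)}\diag(\bGamma_\gamma).
\]
\STATE Set $\bM_\dagger=(m+1)\bU-m\bTheta_{\dagger\dagger}$ and $\bTheta_{\rm eff}=\bTheta_{\star\star}+m\bH^t\bM_\dagger^{-1}\bH$.
\STATE Solve \eqref{eq:ME} for the keys, with covariance $\bTheta_{\rm eff}^{-1}$. Call the solution $\bS^\star$.
\STATE \textbf{Output:} $\hat\bS=\diag(\hat\bS_\gamma)$, where $\hat\bS_\gamma=\bL_\gamma\diag(\bS^\star_\gamma,\bU_\gamma^{-1})\bL_\gamma^t$.
\end{algorithmic}
\end{algorithm}

Step 5 of Algorithm \ref{alg:repair} has the same size as the optimization in Algorithm \ref{alg:key}, so the solver of \citet{Chu24} applies unchanged. The other steps are done once and take $O(p^3)$ operations. To state the guarantee, let
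\[
\epsilon_\gamma=\sum_{\eta\ne\gamma}\big\|(\bOmega_{\gamma\dagger,\gamma\dagger})^{-1/2}\,\bOmega_{\gamma\dagger,\eta}\,(\bOmega_{\eta\eta})^{-1/2}\big\|_F .
\]
The singular values of the matrix in the $\eta$th term are the canonical correlations between $X_\gamma^\dagger$ and $X_\eta$ after regressing out all other variables. For Gaussian $X$, condition \eqref{eq:CI} says that every $\epsilon_\gamma$ is zero.

\begin{thm}\label{thm:repair}
For every $\bSigma\succ0$, every choice of groups and keys, and every $m\ge1$, Algorithm \ref{alg:repair} is well defined, its output satisfies $0\prec\hat\bS\prec\frac{m+1}{m}\bSigma$, and
\[
\LME(\hat\bS)-\min_{\bS}\LME(\bS)\ \le\ 2m^2\sum_{\gamma=1}^g\epsilon_\gamma^2 .
\]
If $X\sim\mathcal N(0,\bSigma)$, then $Q_{\hat\bS}$ is a knockoff law and $\KL(Q_{\hat\bS}\|\QME)\le m^2\sum_\gamma\epsilon_\gamma^2$.
\end{thm}

The proof is in section \ref{supp:repair}. It does not require the $\epsilon_\gamma$ to be small. For Gaussian features satisfying \eqref{eq:CI}, both algorithms return $\QME$.

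Since $\epsilon_\gamma$ depends only on the keys chosen in group $\gamma$, the theorem also gives a rule for choosing keys. Adding keys to each group until $\epsilon_\gamma^2\le\tau/(2m^2g)$ guarantees a loss within $\tau$ of the optimum.

\vspace*{.5cm}
\noindent{\huge\sc Results}

\section{Examples and consequences}\label{sec:examples}

\subsection{Special dependence structures}

The first example illustrates the bounds. The other three are the worst cases, and are verified in section \ref{supp:sharp}.

\begin{description}
\item[Markov chain.] Let the coordinates of $X$ form a Markov chain, and let the groups be consecutive intervals, each with at least one key in an arbitrary position. List the adjacent groups first. The Markov property gives $I_{\gamma r}=0$ for $r>2$. For $m=1$ and $J(X)<\infty$ we obtain $\Delta\le\KL(\QME\|\Qkey)\le7\Delta$, whatever the length of the chain and its transition laws. For a Gaussian chain, $7$ improves to $5$.

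\item[Weak parity.] Let $X\in\{\pm1\}^g$ have law $2^{-g}(1+t\,x_1\cdots x_g)$, with singleton groups and with $X_g$ the only non-key. As $t\to0$, the upper bounds of Theorem \ref{thm:general} are asymptotically attained at range $g-1$.

\item[Nearly collinear keys.] Let $d$ singleton groups be keys, jointly Gaussian with precision $\bI+\lambda\bu\bu^t$, where $\bu=d^{-1/2}(1,\dots,1)^t$. Let a last group consist of the non-key $\theta\bu^tX^\star+\xi$, with $\xi$ an independent standard normal. As $\theta\to0$ and then $\lambda\to\infty$, the upper bound in \eqref{eq:gaussd} is asymptotically attained.

\item[Determined keys.] Let $X_1^\star,X_2^\star$ be independent uniform signs, let $X_3^\star=X_1^\star X_2^\star$, and let the only non-key be $X_1^\dagger=X_2^\star$. The lower bound in \eqref{eq:mainKL} is then an equality.
\end{description}

\subsection{Power and FDR}

Consider $n$ independent observations, any law of $Y$ given $X$, and any selection rule. Adjoining $Y$ through the same conditional law does not change the divergence between two laws of $\vec X$. By Pinsker's inequality, the expectation of any $[0,1]$-valued quantity therefore differs between Algorithm \ref{alg:key} and ME knockoffs by at most $\sqrt{nK/2}$, where $K$ is any of our upper bounds on $\KL(\QME\|\Qkey)$. This applies to the FDR and to the power of every knockoff statistic.

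For Gaussian features, Algorithm \ref{alg:repair} gives exact knockoffs, so the knockoff filter keeps its FDR guarantee at every sample size. Its power differs from that of ME knockoffs by at most $m(n\sum_\gamma\epsilon_\gamma^2/2)^{1/2}$.

\section{Discussion}

The optimality of the key construction is stable. Its distance from ME knockoffs is controlled by the information that the keys miss, and we have found the best coefficients in this relation. In the second-order setting, a poor choice of keys need only cost entropy, since validity can always be restored.

Some limitations remain. The bounds on power are informative only when the divergence is small compared with $1/n$. At biobank sample sizes, the exact validity of Algorithm \ref{alg:repair} is likely to be the more useful guarantee. For non-Gaussian features, that algorithm matches only two moments, and we do not claim that the constant in Theorem \ref{thm:repair} is optimal. We treat $P$ as known, consider only the ME criterion, and report no numerical experiments. The size of $I_{\gamma r}$ and $\epsilon_\gamma$ in genetic reference panels remains to be measured.

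\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\noindent{\Huge\sc Supplementary information}

\section{Basic properties of the ME criterion}\label{supp:prelim}

We use the standard properties of relative entropy: the chain rule, data processing, strict convexity in the first argument, and joint lower semicontinuity under weak convergence. We also use the Pythagorean inequality \citep[Theorem 2.2]{Cs75}: if $Q_*$ minimizes $\KL(\cdot\|R)$ over a convex set of laws and the minimum is finite, then every $Q$ in the set satisfies
\begin{equation}\label{eq:pyth}
\KL(Q\|R)\ge\KL(Q\|Q_*)+\KL(Q_*\|R).
\end{equation}
An empty group is treated as a constant. The set $\mathcal K(P)$ is convex and weakly closed, and it contains the law of $(X,\dots,X)$. It is tight because every copy has law $P$. Hence the minimum in \eqref{eq:J} is attained, and the minimizer is unique when the minimum is finite.

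\begin{lemma}\label{lem:basic}
(a) If $X'$ is obtained by passing each group of $X$ independently through its own Markov kernel, then $J(X')\le J(X)$. (b) If $X^n\to X$ in distribution, then $J(X)\le\liminf_nJ(X^n)$.
\end{lemma}

\begin{proof}
(a) Start from a minimizer for $X$ and apply the kernels independently to every copy of every group. This gives a knockoff law for $X'$. The same operation maps $P^{\otimes(m+1)}$ to the corresponding product law for $X'$, so data processing proves the claim. (\citet{EN22} use this device for couplings.)

(b) The minimizers for $X^n$ form a tight sequence, and each weak limit point lies in $\mathcal K(P)$. Apply lower semicontinuity along a convergent subsequence that realizes the limit inferior.
\end{proof}

\begin{lemma}\label{lem:KLJ}
If $J(X)<\infty$, then $m\Delta\le\KL(\QME\|\Qkey)\le J(X)-J(X^\star)+m\Delta$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(a), $J(X^\star)<\infty$. Let $Q^\star$ be the ME knockoff law of the keys. If $\Delta=\infty$, the laws of $X^{(1)}$ already have infinite divergence by \eqref{eq:Delta}, and there is nothing more to prove. So assume $\Delta<\infty$.

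Let $Q'\in\mathcal K(P^\star)$ be the law of $\vec X^\star$ under $\QME$, let $P^\dagger$ be the conditional law of $X^\dagger$ given $X^\star$, and put
\[
R=\E_{Q'}\KL\Big(\QME(\cdot\mid\vec X^\star)\,\Big\|\,\bigotimes_{a=0}^mP^\dagger(\cdot\mid X^{\star(a)})\Big)\ge0 .
\]
Under $\Qkey$ we have $\vec X^\star\sim Q^\star$. Given $\vec X^\star$, the copies of the non-keys are independent, with kernel $P^\dagger$ for copy $0$ and $F=\prod_\gamma F_\gamma$ for the others. Under $\QME$, each of the $m$ variables $\log(dP^\dagger/dF)(X^{(a)})$ is integrable with mean $\Delta$. The chain rule therefore gives
\begin{equation}\label{eq:twochains}
J(X)=\KL\big(Q'\|(P^\star)^{\otimes(m+1)}\big)+R,\qquad
\KL(\QME\|\Qkey)=\KL(Q'\|Q^\star)+R+m\Delta .
\end{equation}
The lower bound follows at once. The upper bound follows from \eqref{eq:pyth}, which gives
\begin{equation}\label{eq:pythkey}
\KL(Q'\|Q^\star)\le\KL\big(Q'\|(P^\star)^{\otimes(m+1)}\big)-J(X^\star).
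\end{equation}
\end{proof}

If each $F_\gamma$ conditions on all keys, the same proof applies with $\Delta$ replaced by $\sum_\gamma I(X_\gamma^\dagger;W^\gamma\mid X^\star)\le\Delta$. Our upper bounds on the divergence thus hold for that version too.

\section{Proof of Proposition \ref{prop:chain}}\label{supp:chain}

We write the ME law in exponential form, deduce a variance inequality from that form, and integrate the inequality along the segment from $P_0$ to $P_1$. The exponential form is the usual one for an information projection \citep{Cs75}. Differentiating a dual potential with respect to the marginals is the approach of \citet{CL20} in optimal transport. The step specific to knockoffs is Lemma \ref{lem:var}.

\subsection{Exponential form}\label{supp:exp}

Let $P$ be strictly positive on a finite product space, and write $\langle P,\phi\rangle=\sum_xP(x)\phi(x)$. For $s\in\{0,\dots,m\}^g$, let $x^{s}=(x_1^{(s_1)},\dots,x_g^{(s_g)})$, and define
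\[
\bar\phi(\vec x)=(m+1)^{-g}\sum_s\phi(x^s).
\]
Under any knockoff law each $X^s$ has law $P$, so $\E\bar\phi=\langle P,\phi\rangle$.

Consider the function $\psi\mapsto\sum_{\vec x}e^{\bar\psi(\vec x)}-\langle P,\psi\rangle$. Since $\bar\psi(x,\dots,x)=\psi(x)$, it has a positive definite Hessian and is bounded below by the coercive function $\sum_x\{e^{\psi(x)}-P(x)\psi(x)\}$. It therefore has a unique stationary point $\psi_P$, which is smooth in $P$ by the inverse function theorem. With $Q_P=e^{\bar\psi_P}$, stationarity means
\begin{equation}\label{eq:stat}
\sum_{\vec x}Q_P(\vec x)\bar\phi(\vec x)=\langle P,\phi\rangle\qquad\text{for all }\phi .
\end{equation}
Since $Q_P$ is invariant under permutations of the copies of each group, \eqref{eq:stat} says exactly that $Q_P\in\mathcal K(P)$.

Let $H$ denote Shannon entropy. For every $Q\in\mathcal K(P)$ we have $-\E_Q\log Q_P=-\langle P,\psi_P\rangle=H(Q_P)$, and so $H(Q_P)-H(Q)=\KL(Q\|Q_P)\ge0$. Thus $Q_P$ is the ME law, and
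\begin{equation}\label{eq:Jpsi}
J(X)=(m+1)H(P)+\langle P,\psi_P\rangle .
\end{equation}
Fix all copies of all groups other than $r$. Then $\bar\psi_P$ has the form $\sum_af(x_r^{(a)})$. Hence, under $Q_P$, \emph{the $m+1$ copies of group $r$ are conditionally i.i.d.\ given all copies of the other groups}.

\subsection{A variance inequality}

Norms are in $L^2(Q_P)$, and a function $\phi$ on the feature space is identified with $\phi(X^{(0)})$. Let $\E_r$ be conditional expectation given $X_1^{(0)},\dots,X_r^{(0)}$, with $\E_0=\E$ and $\E_{-1}=0$. Put $\nabla_r=\E_r-\E_{r-1}$.

\begin{lemma}\label{lem:var}
For every $\phi$, $\ \|\bar\phi\|^2\ge\sum_{r=0}^g(m+1)^{-r}\|\nabla_r\phi\|^2$.
\end{lemma}

\begin{proof}
Put $\alpha=1/(m+1)$. Let $\phi_r$ be the average of $\phi(X^s)$ over those $s$ with $s_1=\dots=s_r=0$, so that $\phi_0=\bar\phi$ and $\phi_g=\phi$. Let $\mathcal G_r$ be generated by all copies of all groups other than $r$.

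For $r\ge1$, the variable $\phi_r$ depends on group $r$ only through $X_r^{(0)}$. Replacing $X_r^{(0)}$ by $X_r^{(a)}$, for $a=0,\dots,m$, gives $m+1$ variables whose average is $\phi_{r-1}$. They are i.i.d.\ given $\mathcal G_r$, so
\[
\|\phi_{r-1}\|^2=\alpha\|\phi_r\|^2+(1-\alpha)\big\|\E[\phi_r\mid\mathcal G_r]\big\|^2 .
\]
The variables $X_1^{(0)},\dots,X_{r-1}^{(0)}$ are $\mathcal G_r$-measurable, so the last norm is at least $\|\E_{r-1}\phi_r\|$. Each $X^s$ that occurs in $\phi_r$ has law $P$ and has these variables as its first $r-1$ groups. Hence $\E_{r-1}\phi_r=\E_{r-1}\phi$, and
\[
\|\phi_{r-1}\|^2\ge\alpha\|\phi_r\|^2+(1-\alpha)\|\E_{r-1}\phi\|^2 .
\]
Iterating and summing by parts,
\[
\|\bar\phi\|^2\ge\sum_{r=0}^{g-1}(\alpha^r-\alpha^{r+1})\|\E_r\phi\|^2+\alpha^g\|\phi\|^2
=\sum_{r=0}^g\alpha^r\big(\|\E_r\phi\|^2-\|\E_{r-1}\phi\|^2\big).
\]
The difference in parentheses is $\|\nabla_r\phi\|^2$.
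\end{proof}

\subsection{Integration}

Let $P_t=(1-t)P_0+tP_1$, $\psi_t=\psi_{P_t}$ and $Q_t=Q_{P_t}$. A dot denotes the derivative in $t$. By \eqref{eq:stat},
\[
k(t):=\KL(Q_t\|Q_0)=\langle P_t,\psi_t-\psi_0\rangle .
\]
Differentiating \eqref{eq:stat} gives
\begin{equation}\label{eq:lin}
\E_{Q_t}\big[\,\overline{\dot\psi_t}\,\bar\phi\,\big]=\langle\dot P,\phi\rangle\qquad\text{for all }\phi .
\end{equation}
Taking $\phi=1$ shows that $\langle P_t,\dot\psi_t\rangle=0$, so $k'(t)=\langle\dot P,\psi_t-\psi_0\rangle$. Taking $\phi=\dot\psi_t$ then yields
\begin{equation}\label{eq:k2}
k(0)=k'(0)=0,\qquad k''(t)=\langle\dot P,\dot\psi_t\rangle=\big\|\overline{\dot\psi_t}\big\|^2 ,
\end{equation}
where norms and conditional expectations now refer to $Q_t$.

Let $h_t=\dot P/P_t$, which has mean zero. Martingale differences are orthogonal, so $k''(t)=\E[h_t\dot\psi_t]=\sum_{r\ge1}\E[\nabla_rh_t\,\nabla_r\dot\psi_t]$. By Cauchy--Schwarz, Lemma \ref{lem:var} and \eqref{eq:k2},
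\[
k''(t)^2\le\sum_{r=1}^g(m+1)^r\|\nabla_rh_t\|^2\cdot\sum_{r=1}^g(m+1)^{-r}\|\nabla_r\dot\psi_t\|^2
\le k''(t)\sum_{r=1}^g(m+1)^r\|\nabla_rh_t\|^2 .
\]
Put $D_r(t)=\KL(P_t^{\le r}\|P_0^{\le r})$. Then $D_r(0)=D_r'(0)=0$ and
\[
D_r''(t)=\sum_{x_1,\dots,x_r}\frac{(\dot P^{\le r})^2}{P_t^{\le r}}=\|\E_rh_t\|^2 .
\]
Thus $k''\le\sum_r(m+1)^r(D_r''-D_{r-1}'')$. Integrating against $(1-t)\,dt$ on $[0,1]$ proves the proposition. \qed

\section{Proof of Theorem \ref{thm:general}}\label{supp:general}

We first bound the cost of adding variables to one group. Let $W=(W_0,\dots,W_{g-1})$ be a grouped random vector, let $Z$ be another random vector, and let $W'$ be $W$ with $Z$ added to group $0$. For $1\le j\le g-1$, put
\begin{equation}\label{eq:T}
T_j=I(Z;W_j,\dots,W_{g-1}\mid W_0,\dots,W_{j-1})=\sum_{r\ge j}I(Z;W_r\mid W_0,\dots,W_{r-1}).
\end{equation}

\begin{lemma}\label{lem:step}
For every joint law of $(W,Z)$, $\ J(W')\le J(W)+m\sum_{j=1}^{g-1}(m+1)^jT_j$.
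\end{lemma}

\begin{proof}
\emph{Step 1: strictly positive laws on finite sets.} Let $P_1$ be the law of $W'$, let $P_W$ be the law of $W$, and let $F(z\mid w_0)$ be the conditional law of $Z$ given $W_0$. Set $P_0(w,z)=P_W(w)F(z\mid w_0)$. The function
\[
\psi(w,z)=\psi_{P_W}(w)+(m+1)\log F(z\mid w_0)
\]
satisfies $e^{\bar\psi}=Q_{P_W}(\vec w)\prod_aF(z^{(a)}\mid w_0^{(a)})$, which is a knockoff law for $P_0$. So $\psi$ solves \eqref{eq:stat}, and $\psi=\psi_{P_0}$ by uniqueness. Using \eqref{eq:Jpsi},
\begin{align}
\KL(Q_1\|Q_0)&=\langle P_1,\psi_{P_1}\rangle-\langle P_W,\psi_{P_W}\rangle+(m+1)H(Z\mid W_0)\nonumber\\
&=J(W')-J(W)+(m+1)I(Z;W\mid W_0).\label{eq:oneid}
\end{align}
Apply Proposition \ref{prop:chain} with the groups ordered as $(W_0,Z),W_1,\dots,W_{g-1}$. Then $D_1=0$, and $D_{r+1}-D_r$ equals $I_r:=I(Z;W_r\mid W_0,\dots,W_{r-1})$. Since $I(Z;W\mid W_0)=\sum_rI_r$,
\[
J(W')-J(W)\le\sum_r\big\{(m+1)^{r+1}-(m+1)\big\}I_r=m\sum_j(m+1)^jT_j .
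\]

\emph{Step 2: arbitrary laws on finite sets.} Independently replace each of $W_0,\dots,W_{g-1},Z$, with probability $\varepsilon$, by a uniform draw from its range. Step 1 applies to the new law, and $J(W)$ does not increase, by Lemma \ref{lem:basic}(a). As $\varepsilon\to0$, each $T_j$ converges by continuity of entropy on a finite set. Lemma \ref{lem:basic}(b) passes the inequality to the limit.

\emph{Step 3: arbitrary $W$ and finitely valued $Z$.} Let $q_n(x)=\max\{-n,\min(n,2^{-n}\lfloor2^nx\rfloor)\}$, applied coordinatewise. These maps have finite ranges and converge to the identity, and their $\sigma$-fields increase to the Borel $\sigma$-field. Apply Step 2 to $(q_n(W),Z)$. By martingale convergence of the conditional probabilities of $Z$, and bounded convergence,
\[
H\big(Z\mid q_n(W_0),\dots,q_n(W_{j-1})\big)-H\big(Z\mid q_n(W)\big)\longrightarrow T_j .
\]
Also $J(q_n(W))\le J(W)$. Lemma \ref{lem:basic}(b) again gives the claim.

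\emph{Step 4: arbitrary $Z$.} Apply Step 3 to $(W,q_n(Z))$. Replacing $Z$ by $q_n(Z)$ does not increase any $T_j$. A final use of Lemma \ref{lem:basic}(b) completes the proof.
\end{proof}

Now take $W=W^\gamma$ and $Z=X_\gamma^\dagger$, with the groups ordered as $\gamma,\nu(1),\dots,\nu(g-1)$. Then $W'=W^{\gamma+1}$ and $T_j=\sum_{r\ge j}I_{\gamma r}$, so
\[
J(W^{\gamma+1})\le J(W^\gamma)+(m+1)\sum_r\{(m+1)^r-1\}I_{\gamma r}.
\]
Since $W^1=X^\star$ and $W^{g+1}=X$, chaining these inequalities gives the upper bound in \eqref{eq:mainJ}. The lower bound is Lemma \ref{lem:basic}(a). Combining \eqref{eq:mainJ} with Lemma \ref{lem:KLJ} gives \eqref{eq:mainKL}. \qed

\section{Proof of Theorem \ref{thm:gauss}}\label{supp:gauss}

We express \eqref{eq:ME} in terms of precision matrices and then sharpen Lemma \ref{lem:step}.

\subsection{The ME problem in precision form}

By exchangeability, every knockoff law for $P=\mathcal N(0,\bSigma)$ has covariance $\bG_{\bS}$ for some symmetric block-diagonal $\bS$. The Gaussian maximizes entropy for a given covariance, so $\QME$ is given by \eqref{eq:ME}. The loss $\LME$ has a positive definite Hessian and tends to infinity at the boundary of its bounded convex domain. Its minimizer $\bS_*$ is therefore unique and smooth in $\bSigma$. Stationarity gives $\tr\{\bG_{\bS_*}^{-1}(\bG_{\bS}-\bG_{\bS_*})\}=0$, and hence
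\begin{equation}\label{eq:gausspyth}
\KL(Q_{\bS}\|\QME)=\tfrac12\{\LME(\bS)-\LME(\bS_*)\}=\KL\big(Q_{\bS}\|P^{\otimes(m+1)}\big)-J(X).
\end{equation}
Applied to the keys, this shows that \eqref{eq:pythkey} is an equality. The identity in \eqref{eq:gauss} now follows from \eqref{eq:twochains}.

Put $\bV=\bS^{-1}$ and $\bM=(m+1)\bV-m\bOmega$. Feasibility is equivalent to $\bM\succ0$. Define
\[
\ell(\bOmega,\bV)=(m+1)\log\det\bV-\log\det\bM,\qquad\Phi(\bOmega)=\min_{\bV}\ell(\bOmega,\bV),
\]
where the minimum is over feasible block-diagonal $\bV$. We have $\det\bG_{\bS}=(\det\bS)^m\det\{(m+1)\bSigma-m\bS\}$ and $(m+1)\bSigma-m\bS=\bSigma\bM\bS$. Thus
\begin{equation}\label{eq:Lell}
\LME(\bS)=\ell(\bOmega,\bV)+\log\det\bOmega,\qquad 2J(X)=\Phi(\bOmega)-m\log\det\bOmega .
\end{equation}
Let $\bN=\bM^{-1}$ at the minimizer. Stationarity in $\bV$ and the envelope theorem give
\begin{equation}\label{eq:N}
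\bN_{\gamma\gamma}=\bS_\gamma,\qquad d\Phi=m\tr(\bN\,d\bOmega).
\end{equation}
In particular, $\Phi$ is nondecreasing in the semidefinite order. Also $\bM_{\gamma\gamma}\succeq(\bN_{\gamma\gamma})^{-1}=\bV_\gamma$, which rearranges to $\bV_\gamma\succeq\bOmega_{\gamma\gamma}$. Hence
\begin{equation}\label{eq:Nbound}
\bN_{\gamma\gamma}\preceq(\bOmega_{\gamma\gamma})^{-1}.
\end{equation}

Two more facts will be used. First, suppose the coordinates are split into sets $1$ and $2$, that $\bV=\diag(\bT,\bU)$ for this split, and that $\bM_2=(m+1)\bU-m\bOmega_{22}\succ0$. The Schur complement of $\bM_2$ in $\bM$ is $(m+1)\bT-m(\bOmega_{11}+m\bOmega_{12}\bM_2^{-1}\bOmega_{21})$. Therefore
\begin{equation}\label{eq:split}
\ell(\bOmega,\bV)=\ell(\bOmega_{22},\bU)+\ell\big(\bOmega_{11}+m\bOmega_{12}\bM_2^{-1}\bOmega_{21},\,\bT\big),
\end{equation}
and $\bV$ is feasible exactly when $\bT$ is feasible in the last term. Second, if $\bK\succeq0$ and $\bB$ has column blocks $\bB_r$, the triangle inequality for $\|\bB\bK^{1/2}\|_F$ gives
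\begin{equation}\label{eq:tri}
\tr(\bB\bK\bB^t)\le\Big\{\sum_r\big(\tr\bB_r\bK_{rr}\bB_r^t\big)^{1/2}\Big\}^2 .
\end{equation}
With Cauchy--Schwarz, this implies $\bK\preceq\diag(w_r\bK_{rr})$ for positive weights with $\sum_r1/w_r\le1$.

\subsection{Adding variables to one group}

Number the groups $0,\dots,g-1$. The subscript $[j]$ denotes restriction to groups $j,\dots,g-1$, and we set $w_0=0$.

\begin{lemma}\label{lem:trace}
For any $\bOmega\succ0$ and any $\bB$ whose column block $\bB_0$ is zero,
\[
\tr(\bB\bN\bB^t)\le\sum_{j=1}^{g-1}(w_j-w_{j-1})\tr\big\{\bB_{[j]}(\bOmega_{[j]})^{-1}\bB_{[j]}^t\big\}.
\]
\end{lemma}

\begin{proof}
Since $\bM\preceq(m+1)\bV$, the matrix $\bK=(m+1)\bN-\bS$ is positive semidefinite. Its diagonal blocks are $m\bS_r$ by \eqref{eq:N}. Thus $\bK_{[1]}\preceq\diag(mw_r\bS_r)$, that is,
\[
\bN_{[1]}\preceq\diag(w_r\bS_r'),\qquad\text{where }\bS_r'=\frac{1+mw_r}{(m+1)w_r}\bS_r .
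\]
Using $\bM_{[1]}\succeq(\bN_{[1]})^{-1}$, we get
\[
m\bOmega_{[1]}=(m+1)\bV_{[1]}-\bM_{[1]}\preceq\diag\Big\{\Big(m+1-\frac{m+1}{1+mw_r}\Big)\bV_r\Big\}=m\diag\{(\bS_r')^{-1}\}.
\]
Restricting to $[j]$ and inverting gives $\diag(\bS_r')_{r\ge j}\preceq(\bOmega_{[j]})^{-1}$. The lemma follows, because the weights are nondecreasing and
\[
\tr(\bB\bN\bB^t)\le\sum_rw_r\tr(\bB_r\bS_r'\bB_r^t)=\sum_j(w_j-w_{j-1})\sum_{r\ge j}\tr(\bB_r\bS_r'\bB_r^t).\qedhere
\]
\end{proof}

Let $(W,Z)$ be nondegenerate Gaussian, and let $\bOmega$ be the precision of $W$. Subtracting a linear function of $W_0$ from $Z$ and multiplying by an invertible matrix changes neither $J(W')$ nor the $T_j$ of \eqref{eq:T}. We may therefore assume that $Z=\bB W+\xi$, where $\bB_0=0$ and $\xi\sim\mathcal N(0,\bI)$ is independent of $W$. The precision of $(W,Z)$ is
\[
\bOmega'=\begin{pmatrix}\bOmega+\bB^t\bB&-\bB^t\\-\bB&\bI\end{pmatrix},\qquad\det\bOmega'=\det\bOmega .
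\]
Taking $\bU=\bI$ in \eqref{eq:split} and using \eqref{eq:Lell},
\[
2\{J(W')-J(W)\}=\Phi(\bOmega')-\Phi(\bOmega)\le\Phi\big(\bOmega+(m+1)\bB^t\bB\big)-\Phi(\bOmega).
\]
Integrate \eqref{eq:N} along $\bOmega+s\bB^t\bB$ for $0\le s\le m+1$, and apply Lemma \ref{lem:trace} at each $s$. The $j$th trace in that lemma is the derivative of $\log\det(\bOmega_{[j]}+s\bB_{[j]}^t\bB_{[j]})$. Hence
\[
2\{J(W')-J(W)\}\le m\sum_j(w_j-w_{j-1})\log\det\big\{\bI+(m+1)\bB_{[j]}(\bOmega_{[j]})^{-1}\bB_{[j]}^t\big\}.
\]
The matrix $(\bOmega_{[j]})^{-1}$ is the conditional covariance of $W_{[j]}$ given $W_0,\dots,W_{j-1}$, so $2T_j=\log\det\{\bI+\bB_{[j]}(\bOmega_{[j]})^{-1}\bB_{[j]}^t\}$. Since $\log\{1+(m+1)x\}\le(m+1)\log(1+x)$ for $x\ge0$,
\[
J(W')-J(W)\le m(m+1)\sum_j(w_j-w_{j-1})T_j .
\]
For $W=W^\gamma$ and $Z=X_\gamma^\dagger$, the right side is $m(m+1)\sum_rw_rI_{\gamma r}$. Summing over $\gamma$ proves \eqref{eq:gauss}. For \eqref{eq:gaussd}, take $w_r=d+\varepsilon$ for $r\le d$ and $w_r$ sufficiently large for $r>d$, and let $\varepsilon\to0$. \qed

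\section{Proof of Theorem \ref{thm:repair}}\label{supp:repair}

The change of variables $X\mapsto\bL^{-1}X$ acts within groups. It preserves feasibility and differences of $\LME$, and it turns the precision into $\bTheta$, whose diagonal group blocks are identities. In particular, $\bC_{\gamma\gamma}=0$ and $\bH_{\gamma\gamma}=0$. In these coordinates, the output corresponds to $\hat\bV=\diag\{(\bS^\star)^{-1},\bU\}$. By \eqref{eq:Lell}, it suffices to show that $\hat\bV$ is feasible and to bound $\ell(\bTheta,\hat\bV)-\Phi(\bTheta)$.

\subsection{Feasibility}

Let $\bGamma=\diag(\bGamma_\gamma)$. The matrix $\bC$ is symmetric, so Cauchy--Schwarz gives
\[
\bx^t\bC^2\bx=\sum_\eta\Big\|\sum_\gamma\bC_{\gamma\eta}^t\bx_\gamma\Big\|^2
\le\sum_\eta a_\eta\sum_{\gamma:\,c_{\gamma\eta}>0}\frac{\|\bC_{\gamma\eta}^t\bx_\gamma\|^2}{c_{\gamma\eta}}=\bx^t\bGamma\bx .
\]
Moreover, $\tr\bGamma=\sum_\eta a_\eta^2$. It follows that
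\begin{equation}\label{eq:Mdag}
\bM_\dagger=\bI-m\bC+\tfrac{m^2}{2}\bGamma\ \succeq\ \bI-m\bC+\tfrac{m^2}{2}\bC^2=\tfrac12\bI+\tfrac12(\bI-m\bC)^2\ \succeq\ \tfrac12\bI .
\end{equation}
Thus $\bTheta_{\rm eff}$ is well defined and positive definite. By \eqref{eq:split}, $\hat\bV$ is feasible and
\begin{equation}\label{eq:value}
\ell(\bTheta,\hat\bV)=\ell(\bTheta_{\dagger\dagger},\bU)+\Phi(\bTheta_{\rm eff}).
\end{equation}

\subsection{An upper bound on the loss of the output}

For all real $x$ we have $\log(1-x+x^2/2)\ge-x-x^2/2$. For $x\ge0$ this follows from $e^{-x}\le1-x+x^2/2$, and for $x<0$ from $\log(1-x)\ge-x-x^2/2$. Apply it to the eigenvalues of $m\bC$. Since $\tr\bC=0$, \eqref{eq:Mdag} gives
\[
-\log\det\bM_\dagger\le\tfrac{m^2}{2}\tr\bC^2\le\tfrac{m^2}{2}\tr\bGamma .
\]
Also $(m+1)\log\det\bU\le\frac{m^2}{2}\tr\bGamma$. Therefore $\ell(\bTheta_{\dagger\dagger},\bU)\le m^2\sum_\gamma a_\gamma^2$.

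Next, \eqref{eq:Mdag} gives $\bTheta_{\rm eff}\preceq\bTheta_{\star\star}+2m\bH^t\bH$. Let $\bN_s$ be the matrix $\bN$ for the precision $\bTheta_{\star\star}+s\bH^t\bH$. For $s\ge0$, its diagonal blocks are at most $\bI$ by \eqref{eq:Nbound}. Put $b_\gamma=\sum_\eta\|\bH_{\gamma\eta}\|_F$. Applying \eqref{eq:tri} to each block row of $\bH$ shows that $\tr(\bH\bN_s\bH^t)\le\sum_\gamma b_\gamma^2$. By \eqref{eq:N},
\[
\Phi(\bTheta_{\rm eff})-\Phi(\bTheta_{\star\star})\le m\int_0^{2m}\tr(\bH\bN_s\bH^t)\,ds\le2m^2\sum_\gamma b_\gamma^2 .
\]

Because $\bL_\gamma$ is lower triangular, its non-key columns vanish on the key rows. If $\bL_{\gamma\dagger}$ is its lower right block, then
\[
\bTheta_{\gamma\dagger,\eta}=\bL_{\gamma\dagger}^t\bOmega_{\gamma\dagger,\eta}\bL_\eta,\qquad
\bL_{\gamma\dagger}^t\bOmega_{\gamma\dagger,\gamma\dagger}\bL_{\gamma\dagger}=\bI,\qquad
\bL_\eta^t\bOmega_{\eta\eta}\bL_\eta=\bI .
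\]
So $\bTheta_{\gamma\dagger,\eta}$ agrees, up to orthogonal factors, with the matrix in the definition of $\epsilon_\gamma$. By the triangle inequality in $\mathbb R^2$,
\[
\epsilon_\gamma=\sum_{\eta\ne\gamma}\big(\|\bC_{\gamma\eta}\|_F^2+\|\bH_{\gamma\eta}\|_F^2\big)^{1/2}\ge(a_\gamma^2+b_\gamma^2)^{1/2}.
\]
Inserting these estimates in \eqref{eq:value} yields
\begin{equation}\label{eq:upper}
\ell(\bTheta,\hat\bV)\le\Phi(\bTheta_{\star\star})+2m^2\sum_\gamma\epsilon_\gamma^2 .
\end{equation}

\subsection{A lower bound on the optimum}

It remains to show that $\Phi(\bTheta)\ge\Phi(\bTheta_{\star\star})$. For $\bK\succ0$, let $\bK/\star$ be the Schur complement of its key block, so that
\[
\bx^t(\bK/\star)\bx=\min_{\by}\begin{pmatrix}\by\\\bx\end{pmatrix}^t\bK\begin{pmatrix}\by\\\bx\end{pmatrix}.
\]
Let $\bV$ be any feasible matrix, and let $\bM=(m+1)\bV-m\bTheta$. By this formula, the $\gamma$th diagonal block of $\bM/\star$ is at most $\bM_{\gamma\gamma}/\star$. Fischer's determinant inequality then gives
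\[
\log\det\bM\le\log\det\bM_{\star\star}+\sum_\gamma\log\det(\bM_{\gamma\gamma}/\star).
\]
The same relation holds with equality for the block-diagonal matrix $\bV$.

The formula also shows that Schur complements are superadditive. From $(m+1)\bV_\gamma=\bM_{\gamma\gamma}+m\bI$ we get $(m+1)(\bV_\gamma/\star)\succeq\bM_{\gamma\gamma}/\star+m\bI$. Concavity of $\log\det$ now gives
\[
(m+1)\log\det(\bV_\gamma/\star)\ge\log\det(\bM_{\gamma\gamma}/\star).
\]
Hence $\ell(\bTheta,\bV)\ge\ell(\bTheta_{\star\star},\bV_{\star\star})\ge\Phi(\bTheta_{\star\star})$. Together with \eqref{eq:upper}, this proves the bound on $\LME$.

Finally, $\hat\bS$ is block-diagonal, so $\bG_{\hat\bS}$ is invariant under permutations of the copies of any group. Thus $Q_{\hat\bS}$ is a knockoff law for $\mathcal N(0,\bSigma)$, and the bound on its divergence follows from \eqref{eq:gausspyth}. \qed

\section{Sharpness of the constants in Theorems \ref{thm:general} and \ref{thm:gauss}}\label{supp:sharp}

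We verify the last three examples of section \ref{sec:examples}.

\subsection{Weak parity}

Fix $r\ge1$ and let $g=r+1$, $\chi(x)=x_1\cdots x_g$ and $P_t=2^{-g}(1+t\chi)$ for $|t|<1$. Every proper subset of the coordinates is uniform. So, for any ordering, the only nonzero residual information is $I_{gr}=\Delta=\KL(P_t\|P_0)\sim t^2/2$.

The ME law $Q_0$ is uniform, and under it $\E[\chi(X^s)\mid X^{(0)}]=0$ for $s\ne0$. For every $\phi$, exchangeability then gives
\[
\E_{Q_0}[\bar\chi\bar\phi]=\E_{Q_0}[\bar\chi\,\phi(X^{(0)})]=(m+1)^{-g}\langle\dot P,\phi\rangle .
\]
The unique solution of \eqref{eq:lin} at $t=0$ is therefore $\dot\psi_0=(m+1)^g\chi$, and \eqref{eq:k2} gives $\KL(Q_t\|Q_0)\sim(m+1)^gt^2/2$. By \eqref{eq:oneid},
\[
\frac{J(X)-J(X^\star)}{I_{gr}}\longrightarrow(m+1)^{r+1}-(m+1).
\]
The keys are independent, so $Q^\star=(P^\star)^{\otimes(m+1)}$ and \eqref{eq:pythkey} is an equality. By \eqref{eq:twochains}, $\KL(\QME\|\Qkey)/I_{gr}\to(m+1)^{r+1}-1$. These two limits are the coefficients in Theorem \ref{thm:general}.

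\subsection{Nearly collinear keys}

Let $\bOmega=\bI+\lambda\bu\bu^t$, and let $\bOmega'$ be the precision of all $d+1$ variables. The groups are singletons, so \eqref{eq:split} covers every feasible matrix:
\[
\Phi(\bOmega')=\min_{v>m/(m+1)}\Big\{f(v)+\Phi\Big(\bOmega+\theta^2\Big(1+\frac{m}{(m+1)v-m}\Big)\bu\bu^t\Big)\Big\},
\]
where $f(v)=(m+1)\log v-\log\{(m+1)v-m\}$. The function $f$ is nonnegative, vanishes only at $1$, and diverges at both ends of its domain. Comparison with $v=1$ and monotonicity of $\Phi$ show that the minimizer has $f(v)=O(\theta^2)$. It thus tends to $1$ as $\theta\to0$. Dropping $f$ gives a lower bound on $\Phi(\bOmega')$, and taking $v=1$ gives an upper bound. By \eqref{eq:N}, the two agree to leading order:
\[
2\{J(X)-J(X^\star)\}=\Phi(\bOmega')-\Phi(\bOmega)\sim m(m+1)\theta^2\,\bu^t\bN\bu ,
\]
where $\bN$ refers to $\bOmega$. Since $2\Delta\sim\theta^2/(1+\lambda)$, the ratio $\{J(X)-J(X^\star)\}/\Delta$ tends to $m(m+1)(1+\lambda)\bu^t\bN\bu$.

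By symmetry and uniqueness, the minimizer for $\bOmega$ is $\bV=\kappa\bI$. The eigenvalues of $\bN$ are $n_1=\{(m+1)\kappa-m(1+\lambda)\}^{-1}$ on $\bu$ and $n_2=\{(m+1)\kappa-m\}^{-1}$ on its orthogonal complement. By \eqref{eq:N}, $\kappa n_1+(d-1)\kappa n_2=d$. As $\lambda\to\infty$, feasibility forces $\kappa\to\infty$, so $(m+1)\kappa n_2\to1$ and $(m+1)\kappa n_1\to md+1$. Hence
\[
m(1+\lambda)\,\bu^t\bN\bu=(m+1)\kappa n_1-1\longrightarrow md .
\]
The ratio thus approaches $m(m+1)d$. By the identity in \eqref{eq:gauss}, $\KL(\QME\|\Qkey)/\Delta$ approaches $m\{1+(m+1)d\}$.

\subsection{Determined keys}

In both $X$ and $X^\star$, each group is a function of the other two. Exchangeability then forces every knockoff copy to equal the original. Under $\Qkey$, the keys are therefore copied, while the $m$ knockoffs of $X_1^\dagger$ are independent uniform signs. They all equal $X_1^\dagger$ with probability $2^{-m}$, so $\KL(\QME\|\Qkey)=m\log2$. Since $\Delta=\log2$, the lower bound in \eqref{eq:mainKL} is attained. \qed

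\end{document}
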